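# RATE ANALYSIS FOR THE EXPECTED PROBABILITY OF FALSE SELECTION UNDER RANDOM COVARIATE POINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In offline simulation with covariates, each system design is simulated $n$ times at each of $m$ random covariate points, and stochastic kriging (SK) is later used to select a design online. Known rates for the integrated probability of false selection (IPFS) hold in probability over these points. We ask for the rate of the *expected* IPFS. We assume normal noise of constant variance, uniform covariates on a convex body, kernels with super-exponentially decaying spectra, and $\log(2n)=m^{o(1)}$. On intervals, simplices and other cones we find the exact exponent and show that no selection rule improves it. It is governed by rare holes in the covariate sample and depends on a large $n$ only through $\log n$. For the squared exponential kernel and $n=m^\alpha$, the expected IPFS is $(\log m)^{-(\alpha/2+o(1))m}$ on every convex body, although a typical sample gives at most $\exp(-m^{1+\alpha-o(1)})$. In this regime no other i.i.d. sampling distribution improves the exponent, and neither does Latin hypercube sampling on a cube of dimension at least two.

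## 1 INTRODUCTION

Simulation is often the only way to compare designs of a complex system, and it is often too slow for decisions that depend on freshly observed inputs. Offline-simulation-online-application (OSOA) moves the computation forward in time (Shen et al. 2021). The designs are simulated in advance at many values of the inputs, called covariates. Fitted metamodels then supply a decision as soon as the actual covariate is seen.

Gao et al. (2019) and Li et al. (2023) analyzed this scheme with $m$ random covariate points, $n$ replications per point and SK metamodels. They bounded the IPFS in probability over the covariate points. Their bounds become exponentially small under tail conditions on the mean squared error (MSE), which Li et al. (2023) verified for finite-rank kernels. The experiments of Gao et al. (2019) report a different quantity for their test surfaces: the error probability averaged over repeated draws of the covariate points.

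This average is the unconditional probability that the whole procedure makes a bad selection. An exponentially small bound in probability does not control it, because the exceptional covariate samples may contribute more than all the others. We therefore ask: **how fast does the expected IPFS decay, and how much do replications contribute to that decay?**

The answer is simplest for uniform covariates on an interval and the squared exponential kernel. If $n\to\infty$ and $\log n=m^{o(1)}$, then

$$-\log \mathrm E[\mathrm{IPFS}]\sim 2m\log\cosh\Big(\frac{\log n\,\log\log m}{4\log m}\Big).$$

The exponent for a typical sample, in contrast, is $mn$ up to powers of $\log(mn)$. We prove a formula of this kind for cones in every dimension, for a class of smooth kernels, and for fixed as well as growing $n$. On other convex bodies the formula is exact when $\log n$ is much larger than $\log m/\log\log m$. For smaller $n$ we obtain only bounds there, which match in order on polytopes. We do not need conditions on eigenfunctions or on the tail of the MSE.

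Three lines of research are related to this work. The first is SK (Ankenman et al. 2010) and the large deviations analysis of ranking and selection (Glynn and Juneja 2004), in which exponents are linear in the number of replications. For our class of kernels, Janz et al. (2026) found the order of the maximum effective dimension, which involves the same scale $\log m/\log\log m$ that appears below.

The second concerns rare events in regression with random inputs. Cohen et al. (2013) bounded the probability that random points are unstable for least squares, and Audibert and Tsybakov (2007) proved exponential upper bounds for plug-in classifiers. Large deviations have been studied for local averaging (Louani 1999) and high-dimensional linear regression (Zhu and Lu 2026). The idea that holes in a random point set can dominate an average goes back to Donsker and Varadhan (1975). To our knowledge, no earlier result gives the exponent of the expected IPFS or its dependence on $n$.

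The third supplies our tools. We use the Remez inequality and the reduction to rays of Brudnyi and Ganzburg (1973), whose extremal bodies are cones. Separating the zeros of an analytic function from a zero-free factor is a standard device in this area (Nazarov et al. 2003). So is passing from polynomials to entire functions of exponential type (Levin and Lubinsky 2015).

## 2 PROBLEM STATEMENT

There are $k\ge2$ designs. The covariate space $\mathscr X\subset\mathbb R^d$ is a convex body, meaning that it is compact and convex with nonempty interior. It is a *cone* if it is the convex hull of a point, the apex, and a $(d-1)$-dimensional convex body. Intervals and simplices are cones. We write $\|g\|_{\mathscr X}=\max_{\mathscr X}|g|$.

The mean of design $i$ is $y_i(x)=\mathbf f_i(x)^\top\beta_i+M_i(x)$, where $\beta_i$ is fixed and unknown. Every design receives $n$ replications $y_i(X_j)+\varepsilon_{ijl}$ at each of the covariate points $X_1,\dots,X_m$. These points are independent of the $M_i$ and of the noise. Except in Theorem 3, they are i.i.d. uniform on $\mathscr X$.

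**Assumption 1** The $M_i$ are independent centered stationary Gaussian processes with kernels $\Sigma_i(x,x')=\int e^{\mathrm i\omega\cdot(x-x')}S_i(\omega)\,d\omega$. For some $\gamma>1$ and positive constants,
$$c_1e^{-c_2|\omega|^\gamma}\le S_i(\omega)\le c_3e^{-c_4|\omega|^\gamma}.$$
We put $\rho=\gamma/(\gamma-1)$. Squared exponential kernels have $\gamma=\rho=2$.

Let $\mathbb H_i$ be the reproducing kernel Hilbert space of $\Sigma_i$ on $\mathbb R^d$. Its norm is given by $\|h\|_i^2=(2\pi)^{-2d}\int|\hat h|^2/S_i$.

**Assumption 2** The regressors in $\mathbf f_i$, if there are any, are linearly independent on $\mathscr X$. Each is a polynomial or an element of $\mathbb H_i$.

**Assumption 3** The $\varepsilon_{ijl}\sim N(0,\sigma_i^2)$ are independent of each other and of the $M_i$, with $\sigma_1\ge\dots\ge\sigma_k>0$.

**Assumption 4** As $m\to\infty$, the integer $n=n(m)\ge1$ satisfies $\log(2n)=m^{o(1)}$.

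These assumptions hold throughout. Constants $c,C>0$ may depend on the model and on $\mathscr X$, and may change from line to line.

The SK predictor $\hat y_i(x)$ is the best linear unbiased predictor of $y_i(x)$, and $v_i(x)$ denotes its MSE. A *rule* is any measurable, possibly randomized, choice $\hat\imath(x)$ based on $x$, the covariate points and the outputs. The *SK rule* minimizes $\hat y_i(x)$. Given an indifference-zone parameter $\Delta_0>0$ and an independent uniform test point $x^*$, the IPFS and its expectation are

$$\mathscr P=\mathbb P\Big(y_{\hat\imath(x^*)}(x^*)-\min_iy_i(x^*)\ge\Delta_0\ \Big|\ X_1,\dots,X_m\Big),\qquad \overline{\mathscr P}=\mathrm E\,\mathscr P .$$

To define the rate function, let

$$\sigma^2=\sigma_1^2+\sigma_2^2,\qquad s=\frac{n\Delta_0^2}{2\sigma^2},\qquad D(t)=\frac{\rho\log t}{2\log\log t},\qquad \Lambda(z)=-\log\big(1-\tanh^{2d}z\big).$$

Let $\mathscr G$ be the set of even entire functions $G$, real on $\mathbb R$, with $G(0)=1$ and $\sup_{\zeta\in\mathbb C}|G(\zeta)|e^{-|\operatorname{Im}\zeta|}<\infty$. Put

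$$\Psi(s)=\inf_{G\in\mathscr G}\ d\int_0^\infty\big(1-e^{-sG(v)^2}\big)\Big(\frac v2\Big)^{2d-1}dv .$$

The rate function is

$$R(m,n)=m\,\Lambda(z_m),\qquad z_m=\frac{\Psi(s)^{1/(2d)}}{D(m)} .$$

We have $\Lambda(z)\sim z^{2d}$ as $z\to0$ and $\Lambda(z)\sim2z$ as $z\to\infty$. Since $z\Lambda'(z)/\Lambda(z)$ is bounded,

$$\Lambda\big((1+O(\delta))z\big)=(1+O(\delta))\Lambda(z)\quad\text{as }\delta\to0,\text{ uniformly in }z>0.\tag{1}$$

## 3 MAIN RESULTS

We reduce the problem to an extremal problem for polynomials in one variable. All proofs are in the Appendix. Let $U$ have distribution function $u^d$ on $[0,1]$, and define, over real polynomials $q$,

$$I_N(s)=-\log\sup\big\{\mathrm E\,e^{-sq(U)^2}:\ \deg q\le N,\ q(0)=1\big\}.$$

**Lemma 1**
(i) $\Psi$ is positive, finite, nondecreasing and concave on $(0,\infty)$. The ratio $\Psi(s)/s$ is strictly decreasing and tends to $(d!)^2$ as $s\to0$. As $s\to\infty$, $\Psi(s)\sim(\tfrac14\log s)^{2d}$.

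(ii) If $N\to\infty$ and $s=s_N$ is bounded away from zero, then $I_N(s)\sim\Lambda\big(\Psi(s)^{1/(2d)}/N\big)$.

In particular, $z_m\asymp\log(2n)/D(m)$, and $z_m\sim\log n/(4D(m))$ if $n\to\infty$.

By the Cauchy–Schwarz and Young inequalities, there is a constant $C_0$ such that every $h\in\mathbb H_i$ extends to an entire function with $|h(\zeta)|\le C\|h\|_i\,e^{C_0|\zeta|^\rho}$. Let $\mathscr E_t$ be the set of entire functions $g$ on $\mathbb C^d$, real on $\mathbb R^d$, with

$$\|g\|_{\mathscr X}=1,\qquad |g(\zeta)|\le\sqrt t\,e^{C_0|\zeta|^\rho}.$$

**Lemma 2** Fix $\delta\in(0,1)$, let $t$ be sufficiently large, and put $N=\lfloor(1+\delta)D(t)\rfloor$. For $X$ uniform on $\mathscr X$, every $g\in\mathscr E_t$ and every $s>0$,

$$\mathrm E\,e^{-sg(X)^2}\le e^{-I_N(s/(1+\delta)^2)},\qquad \mathrm E\,g(X)^2\ge(1+\delta)^{-2}\binom{N+d}{d}^{-2}.$$

For $\epsilon\in(0,1]$, the class $\mathscr E_t$ contains an $\epsilon$-net for $\|\cdot\|_{\mathscr X}$ of log-cardinality at most $C\log^{d+1}(t/\epsilon)$.

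The degree in Lemma 2 does not depend on $s$. This is because the proof approximates $g$ along rays in *relative* error. An additive approximation would need accuracy $n^{-1/2}$, and it would give the wrong constant when $n$ is a power of $m$.

The next two bounds hold for each individual covariate sample.

**Proposition 1** Let $Z_t=\inf_{g\in\mathscr E_t}\sum_{j=1}^mg(X_j)^2$. For all large $t$, whenever the SK predictors are defined, the SK rule satisfies
$$\mathscr P\le k^2\exp\big(-\min\{ct,\ sZ_t\}\big).$$

**Proposition 2** Fix $\delta\in(0,1)$ and let $t$ be sufficiently large. For every real polynomial $p$ with $\deg p\le(1-\delta)D(t)$ and $\|p\|_{\mathscr X}\ge1$, every covariate sample and every rule,
$$\mathscr P\ge\exp\Big(-t^{1-\delta/2}-(1+\delta)s\sum_{j=1}^mp(X_j)^2\Big).$$

Averaging these bounds gives our main result.

**Theorem 1** As $m\to\infty$, the following hold.

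(i) On every convex body, the SK rule satisfies $-\log\overline{\mathscr P}\ge(1-o(1))R(m,n)$.

(ii) If $\mathscr X$ is a cone, or if $z_m\to\infty$, every rule satisfies $-\log\overline{\mathscr P}\le(1+o(1))R(m,n)$. In both cases the SK rule therefore has
$$-\log\overline{\mathscr P}\ \sim\ -m\log\big(1-\tanh^{2d}z_m\big).$$

(iii) Suppose that $\mathscr X$ lies in a cone $\mathscr C$ whose apex belongs to $\mathscr X$, and that $z_m\to0$. With $b=\operatorname{vol}\mathscr C/\operatorname{vol}\mathscr X$, every rule satisfies $-\log\overline{\mathscr P}\le(b+o(1))R(m,n)$.

For large $n$ the formula has a direct meaning on a cone. It is the log-probability that all $m$ points miss a cap at the apex containing a fraction $\tanh^{2d}z_m$ of the volume. Such a hole is just large enough to hide a Chebyshev polynomial of degree $D(m)$ that has size one at the apex and size $n^{-1/2}$ outside the cap. More replications only force the hole to grow, and $z_m$ grows like $\log n$.

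Every polytope satisfies the geometric condition in (iii). For a cube one can take $b=d^d/d!$.

For comparison we record the exponent of a typical sample, which comes from the classical Christoffel function. Let
$$R^\circ(m,n)=\frac{(d!)^2\,sm}{D(mn)^{2d}}.$$

**Theorem 2** Fix $\delta>0$. With probability tending to one, the SK rule satisfies $-\log\mathscr P\ge(1-\delta)R^\circ(m,n)$. If $\mathscr X$ is a cone, then with probability tending to one every rule satisfies $-\log\mathscr P\le(1+\delta)R^\circ(m,n)$.

On a cone with $n$ fixed, the ratio of the expected exponent to the typical one is thus $\Psi(s)/((d!)^2s)$. By Lemma 1 it is strictly below one even for $n=1$, and it decreases to zero as $n$ grows.

We next ask whether another common sampling scheme removes the loss. The test point remains uniform.

**Theorem 3** As $m\to\infty$, the following hold.

(i) Let the covariate points be i.i.d. from any distribution $Q$ on $\mathscr X$, possibly depending on $m$ and $n$. Every rule satisfies $-\log\overline{\mathscr P}\le Cm\min\{z_m^d,z_m\}$, where $C$ does not depend on $Q$. If $z_m\to\infty$, every rule satisfies $-\log\overline{\mathscr P}\le(1+o(1))R(m,n)$.

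(ii) Let $\mathscr X=[0,1]^d$ with $d\ge2$, and let the points be a random Latin hypercube sample (McKay et al. 1979). If $z_m\to\infty$ and $z_m=o(\log m)$, the SK rule has $-\log\overline{\mathscr P}\sim R(m,n)$, and no rule has an asymptotically larger exponent.

Together with Theorem 1(i) and (iii), part (i) shows that $R(m,n)$ is the correct order on every polytope under uniform sampling, for all $n$ allowed by Assumption 4.

## 4 EXAMPLES

The following examples are analytical consequences of the theorems. Since $D(m)$ grows very slowly, they should not be read as approximations for small $m$.

**An interval.** Take squared exponential kernels, so that $D=D(m)=\log m/\log\log m$ and $\Lambda(z)=2\log\cosh z$. The SK rule has the following exponents.

| Replications | Expected IPFS, $R$ | Typical sample, $R^\circ$ |
|---|---|---|
| $n$ fixed | $\Psi(s)\,m/D^2$ | $sm/D^2$ |
| $n\to\infty$, $\log n=o(D)$ | $m\log^2n/(16D^2)$ | $sm/D^2$ |
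| $\log n\sim\lambda D$ | $2m\log\cosh(\lambda/4)$ | $sm/D^2$ |
| $n\sim m^\alpha$ | $(\alpha/2)\,m\log\log m$ | $sm/((1+\alpha)D)^2$ |

The entry $(\alpha/2)m\log\log m$ holds on every convex body in every dimension. For a general kernel in Assumption 1 it becomes $(\alpha/\rho)m\log\log m$. On a square with $n$ fixed, the exponent lies asymptotically between $\Psi(s)m/D^4$ and twice that value.

**Splitting a budget.** On a cone, give each design $B=mn$ runs, with $n$ fixed and $B\to\infty$. The typical exponent is asymptotically the same for every $n$. The expected exponent is asymptotic to $\frac{\Psi(s)}{n}B/D(B)^{2d}$, whose coefficient is strictly decreasing in $n$.

**Screening the sample.** The loss can be avoided if the covariate points may be redrawn. Bound (7) in the Appendix depends only on these points, so it can be evaluated before any simulation. The proof of Theorem 2 shows that it is at most $e^{-(1-\delta)R^\circ}$ with probability tending to one. Redrawing until this holds gives $\overline{\mathscr P}\le e^{-(1-\delta)R^\circ}$.

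## 5 CONCLUSIONS

We have determined the exponent of the expected IPFS for smooth kernels and normal noise. The result is exact on cones, and on all convex bodies when $\log n$ dominates $\log m/\log\log m$. Under i.i.d. sampling, a large number of replications enters this exponent only through its logarithm, because replications cannot fill a hole in the covariate sample. We have not found the exact exponent on other bodies when $z_m$ stays bounded, nor its order when their boundary is smooth. Rough kernels and non-normal noise are also outside our results.

## APPENDIX: PROOFS

### A.1 Three Classical Facts

**Remez inequality** (Borwein and Erdélyi 1995, Section 5.1). Suppose that $\deg q\le N$ and that $|q|\le\epsilon$ on a subset of $[0,1]$ of measure $1-h$. With $T_N$ the Chebyshev polynomial,
$$\|q\|_{[0,1]}\le\epsilon\,T_N\Big(\frac{1+h}{1-h}\Big)=\epsilon\cosh\big(2N\operatorname{artanh}\sqrt h\big).$$
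The density of $U$ is nondecreasing, so $\mathbb P(U\in A)\ge|A|^d$. Hence, for $0<\epsilon\le\|q\|_{[0,1]}$,

$$\mathbb P(|q(U)|>\epsilon)\ge\tanh^{2d}\Big(\frac{\log(\|q\|_{[0,1]}/\epsilon)}{2N}\Big).\tag{2}$$

**Christoffel function.** For $a>0$, let $U_a$ have distribution function $u^a$ on $[0,1]$. Its orthogonal polynomials are the Jacobi polynomials $P_j^{(a-1,0)}(1-2u)$ (Szegő 1975). They have squared norm $a/(2j+a)$ and value $\binom{j+a-1}{j}$ at zero. The sum below telescopes, giving

$$\min_{\deg q\le N,\ q(0)=1}\mathrm E\,q(U_a)^2=\Big[\sum_{j=0}^N\frac{2j+a}{a}\binom{j+a-1}{j}^2\Big]^{-1}=\binom{N+a}{N}^{-2}\sim\frac{\Gamma(a+1)^2}{N^{2a}}.\tag{3}$$

**Rays.** For any $x_0\in\mathscr X$, polar coordinates represent a uniform point as $X=x_0+U(X'-x_0)$, where $X'\in\partial\mathscr X$ is independent of $U$. On a cone, let $\ell$ be the affine function that is $0$ at the apex and $1$ on the base. Then $\ell(X)$ has the law of $U$.

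### A.2 Proof of Lemma 1

*Step 1: a construction.* For $s\ge1$ and $N_1\ge1$, put $h=\tanh^2(\log(4s)/(4N_1))$ and
$$q_1(u)=T_{N_1}\Big(\frac{1+h-2u}{1-h}\Big)\Big/\,T_{N_1}\Big(\frac{1+h}{1-h}\Big).$$
Then $q_1(0)=1$, and $sq_1^2\le1$ on $[h,1]$. Let $q_2$ be the minimizer in (3) for degree $N_2$, and put $q=q_1q_2$. On $[h,1]$ we have $1-e^{-sq^2}\le q_2^2$. Therefore

$$\mathrm E\big(1-e^{-sq(U_a)^2}\big)\le\tanh^{2a}\Big(\frac{\log(4s)}{4N_1}\Big)+\binom{N_2+a}{N_2}^{-2}.\tag{4}$$

*Step 2: $s\to\infty$.* We show that $I_N(s)\sim\Lambda(y)$, where $y=\log s/(4N)$. By passing to subsequences, we may assume that $y$ is bounded or tends to infinity.

Fix $\eta\in(0,1)$ and put $\theta=\tanh^{2d}((1-\eta)y)$. Applying (2) with $\epsilon=s^{-(1-\eta)/2}$ shows that every admissible $q$ satisfies
$$\mathrm E\,e^{-sq(U)^2}\le1-\theta+\theta e^{-s^\eta}.$$
If $y$ is bounded, this gives $I_N(s)\ge(1-o(1))\Lambda((1-\eta)y)$. The same holds if $y\to\infty$, since $-\log(1-\theta)\le C\log s$ makes the right side at most $2(1-\theta)$ eventually.

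For the reverse bound when $y\to\infty$, the polynomial $q_1$ with $N_1=N$ gives $I_N(s)\le1+\Lambda(\log(4s)/(4N))$. When $y$ is bounded, use (4) with $a=d$, $N_2=\lceil\eta N\rceil$ and $N_1=N-N_2$. Its second term is $O(N^{-2d})$. This is negligible against the first, which has order $(\log s/N)^{2d}$ and stays away from one. Letting $\eta\to0$ and using (1) proves the claim.

*Step 3: $s$ fixed.* Put $J_N=1-e^{-I_N(s)}=\inf_q\mathrm E(1-e^{-sq(U)^2})$. We show that $N^{2d}J_N\to\Psi(s)$.

By (3), $J_N\le s(d!)^2N^{-2d}$. Choose $q_N$ within $o(N^{-2d})$ of the infimum. For large $N$,
$$\mathbb P(|q_N(U)|>1)\le\frac{2s(d!)^2}{1-e^{-s}}\,N^{-2d}.$$
Thus (2) gives $\|q_N\|_{[0,1]}\le C_s$ for large $N$, where $C_s$ is bounded for $s\le1$.

For any $q$ of degree at most $N$, the function $H(v)=q(\sin^2(v/2N))$ is an even trigonometric polynomial of degree at most $N$ in $v/N$. A change of variables gives

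$$N^{2d}\,\mathrm E\big(1-e^{-sq(U)^2}\big)=\int_0^{\pi N}\big(1-e^{-sH(v)^2}\big)\,d\Big(N\sin\frac v{2N}\Big)^{2d-1}\cos\frac v{2N}\ dv.\tag{5}$$

Here the letter $d$ before the parenthesis is the dimension. The weight is at most $d(v/2)^{2d-1}$ and converges to it.

The functions $H_N$ associated with $q_N$ satisfy $|H_N(\zeta)|\le C_se^{|\operatorname{Im}\zeta|}$. By Montel's theorem and Fatou's lemma, some $G^*\in\mathscr G$ has an integral in the definition of $\Psi(s)$ that is at most $\liminf N^{2d}J_N$.

Conversely, take any $G\in\mathscr G$ and $\eta\in(0,1)$. Let $\chi$ be an even real Schwartz function with $\chi(0)=1$, $|\chi|\le1$ and Fourier transform supported in $[-1,1]$. The function $G_\eta(v)=G((1-\eta)v)\chi(\eta v)$ is a Schwartz function with spectrum in $[-1,1]$.

By Poisson summation, $H(v)=\sum_{j\in\mathbb Z}G_\eta(v+2\pi Nj)$ equals $q(\sin^2(v/2N))$ for some $q$ of degree at most $N$. Moreover, $H/H(0)-G_\eta=O(N^{-A})$ on $[0,\pi N]$ for every $A$. By (5), applied to $q/q(0)$,
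$$\limsup N^{2d}J_N\le(1-\eta)^{-2d}\,d\int_0^\infty\big(1-e^{-sG^2}\big)(v/2)^{2d-1}dv .$$
Hence $N^{2d}J_N\to\Psi(s)\le(d!)^2s$, and $G^*$ attains the infimum. Since $J_N\to0$, also $N^{2d}I_N(s)\to\Psi(s)$.

*Step 4: conclusion.* As an infimum of nondecreasing concave functions, $\Psi$ is nondecreasing and concave, and hence continuous. It is positive because $G^*(0)=1$.

For $\lambda>1$ and $x>0$ we have $1-e^{-\lambda x}<\lambda(1-e^{-x})$. Using $G^*$ as a competitor gives $\Psi(\lambda s)<\lambda\Psi(s)$.

For $s\le1$, the uniform bound on $q_N$ gives $1-e^{-sq_N^2}\ge(1-Cs)sq_N^2$. Then (3) yields $\Psi(s)\ge(1-Cs)(d!)^2s$.

Given $s_j\to\infty$, choose $N_j$ so large that $N_j^{2d}I_{N_j}(s_j)\sim\Psi(s_j)$ and $\log s_j/N_j\to0$. Step 2 then gives $\Psi(s_j)\sim(\frac14\log s_j)^{2d}$. This proves (i).

For (ii), pass to subsequences along which $s$ converges or tends to infinity. In the first case use Step 3, monotonicity in $s$ and continuity of $\Psi$. In the second use Step 2 and (1). ∎

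### A.3 Proof of Lemma 2

Choose $x_0\in\mathscr X$ with $|g(x_0)|=1$. For $x'\in\mathscr X$, put $F(\zeta)=g(x_0+\zeta(x'-x_0))/g(x_0)$. We claim that some real polynomial $q$ satisfies

$$\deg q\le N,\qquad q(0)=1,\qquad |q|\le(1+\delta)|F|\ \text{ on }[0,1].\tag{6}$$

Put $L=\log t$, $r_1=(L/\log L)^{1/\rho}$ and $r_0=L^\eta$, where $0<\eta<1/\rho$. On $|\zeta|\le r_1$ we have $\log|F|\le A$, where $A=(\frac12+o(1))L$ uniformly in $g$ and $x'$. By Jensen's formula, the number of zeros $\zeta_j$ of $F$ in $|\zeta|\le r_0$ is at most
$$\frac{A}{\log(r_1/r_0)}=(1+o(1))\frac{D(t)}{1-\rho\eta}.$$

The polynomial $q_0(\zeta)=\prod_j(1-\zeta/\zeta_j)$ is real. The entire function $W=F/q_0$ has $W(0)=1$ and no zeros in $|\zeta|\le r_0$. Since $r_1\ge2r_0$ for large $t$, we have $|q_0|\ge1$ on $|\zeta|=r_1$. The maximum principle gives $|W|\le e^A$ on $|\zeta|\le r_1$.

The Borel–Carathéodory inequality on the disc of radius $r_0$ now gives
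$$|\log W(\zeta)|\le A':=\frac{4A}{r_0-2}=O(L^{1-\eta})\qquad(|\zeta|\le2).$$
By Cauchy's estimates, the Taylor polynomial $W_K$ of degree $K$ satisfies
$$|W-W_K|\le e^{A'}2^{-K}\le e^{2A'}2^{-K}|W|\quad\text{on }[0,1].$$
Some $K=O(L^{1-\eta})=o(D(t))$ makes the last factor in front of $|W|$ at most $\delta$. For small $\eta$, the polynomial $q=q_0W_K$ satisfies (6).

Represent $X$ by rays from $x_0$ and condition on $X'$. The two inequalities of the lemma follow from (6), the definition of $I_N$, and (3).

For the net, let $\mathscr X\subset[-a,a]^d$. Cauchy's estimates bound the Taylor term of $g$ with multi-index $\nu$ by $C\sqrt t\,2^{-|\nu|}$ on $\mathscr X$. Truncate at degree $C\log(t/\epsilon)$ and round the coefficients so that the total error is at most $\epsilon/2$. There are at most $\exp(C\log^{d+1}(t/\epsilon))$ possible results. Choose one member of $\mathscr E_t$ for each result that occurs. ∎

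### A.4 Proof of Proposition 1

Given the covariate points and $x$, the errors $\hat y_i(x)-y_i(x)$ are independent centered normal variables with variances $v_i(x)$. A false selection requires two of them to differ by at least $\Delta_0$. Thus

$$\mathscr P\le k^2\exp\Big(-\frac{\Delta_0^2}{2\sup_x\max_{i\ne i'}(v_i(x)+v_{i'}(x))}\Big).\tag{7}$$

Fix $i$ and $x$, and let $\lambda_j$ be the SK weights. Put $h_0=\Sigma_i(x,\cdot)-\sum_j\lambda_j\Sigma_i(X_j,\cdot)$. The weights minimize $\|h_0\|_i^2+\frac{\sigma_i^2}{n}\sum_j\lambda_j^2$ subject to $\sum_j\lambda_j\mathbf f_i(X_j)=\mathbf f_i(x)$, and the minimum is $v_i(x)>0$.

The Lagrange conditions provide a vector $\xi_0$ such that $g_0=h_0+\mathbf f_i^\top\xi_0$ satisfies $g_0(X_j)=\sigma_i^2\lambda_j/n$. The constraint and the reproducing property give $g_0(x)-\sum_j\lambda_jg_0(X_j)=\|h_0\|_i^2$. Therefore
$$g_0(x)=v_i(x)=\|h_0\|_i^2+\frac n{\sigma_i^2}\sum_jg_0(X_j)^2 .$$
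Dividing $g_0$ by $\|g_0\|_{\mathscr X}\ge v_i(x)$ yields $g=h+\mathbf f_i^\top\xi$ with $\|g\|_{\mathscr X}=1$ and
$$\frac{\sigma_i^2}{v_i(x)}\ge\sigma_i^2\|h\|_i^2+n\sum_jg(X_j)^2 .$$

Linear independence of the regressors gives $|\xi|\le C(1+\|h\|_i)$. Hence $|g(\zeta)|\le C(1+\|h\|_i)e^{C_0|\zeta|^\rho}$. For large $t$, either $g\in\mathscr E_t$ or $\|h\|_i^2\ge ct$. In both cases $v_i(x)\le\sigma_i^2/\min\{ct,nZ_t\}$. Substituting in (7) completes the proof. ∎

### A.5 Proof of Proposition 2

Rescaling $p$, we may assume that $p(x_0)=\|p\|_{\mathscr X}=1$ for some $x_0\in\mathscr X$. Put $N=\lfloor(1-\delta)D(t)\rfloor$, $\tau=N^{-1/\rho}$ and $\operatorname{sinc}u=(\sin u)/u$, and define
$$g(x)=p(x)\prod_{l=1}^d\operatorname{sinc}^{N+1}\big(\tau(x_l-x_{0,l})\big).$$
Then $g(x_0)=1$ and $|g|\le|p|$.

*The norm of $g$.* Since $\mathscr X$ contains a cube, Bernstein's growth inequality and Cauchy's estimates show that the coefficients of $p$ about $x_0$ have absolute sum at most $C^N$. For $j\le N$ we have $|u^j\operatorname{sinc}^{N+1}(\tau u)|\le\tau^{-j}|\operatorname{sinc}(\tau u)|$. Hence $\|g\|_{L^2(\mathbb R^d)}^2\le C^N\tau^{-2N-d}$.

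The Fourier transform of $g$ is supported in $[-(N+1)\tau,(N+1)\tau]^d$. On this set $1/S_i\le C^N$, because $(N\tau)^\gamma=N$. Consequently,
$$\|g\|_i^2\le C^NN^{(2N+d)/\rho}\le t^{1-\delta+o(1)}.$$

Fix a small $\eta>0$. Elements of $\mathbb H_i$ are Lipschitz with constant $C\|\cdot\|_i$. For large $t$, we therefore have $g(x)\ge1-\eta$ whenever $|x-x_0|\le1/t$. By convexity, $x^*$ lies in this ball with probability at least $ct^{-d}$.

*A change of measure.* Fix such an $x$ and the covariate points. The event
$$A_0=\big\{|y_1(x)-y_2(x)|\le\eta\Delta_0,\ \ y_i(x)\ge\max\{y_1(x),y_2(x)\}+\Delta_0\text{ for }i\ge3\big\}$$
has probability at least $2c_\eta>0$, uniformly in $x$. One of $A_0\cap\{\hat\imath(x)\ne1\}$ and $A_0\cap\{\hat\imath(x)\ne2\}$ has probability at least $c_\eta$. The two cases are symmetric, so suppose it is the first, and call this event $A$.

Put $a_i=\frac{1+\eta}{1-\eta}\Delta_0\sigma_i^2/\sigma^2$. Shift $M_1$ by $-a_1g$ and $M_2$ by $a_2g$, and shift the noise variables in the opposite way so that all outputs are unchanged. The selection is then unchanged as well.

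Every outcome in $A$ is mapped to a false selection, because after the shift $y_i(x)-y_1(x)\ge\Delta_0$ for all $i\ne1$. The Cameron–Martin norm $\kappa$ of the shift satisfies
$$\frac{\kappa^2}2\le t^{1-\delta+o(1)}+\Big(\frac{1+\eta}{1-\eta}\Big)^2s\sum_jp(X_j)^2 .$$

By the Cameron–Martin formula, the shifted event has probability $\mathrm E[\mathbf 1_Ae^{-\kappa V-\kappa^2/2}]$ for a standard normal variable $V$. Jensen's inequality and $\mathrm E[V\mid A]\le c_\eta^{-1/2}$ bound this from below by
$$c_\eta\exp\big(-\kappa^2/2-\kappa c_\eta^{-1/2}\big)\ge c_\eta'\,e^{-(1+\eta)\kappa^2/2}.$$
Choose $\eta$ with $(1+\eta)^3/(1-\eta)^2\le1+\delta$ and integrate over $x$. The remaining factors are absorbed by $\exp(-t^{1-\delta/2})$. ∎

### A.6 Proof of Theorem 1

Write $R=R(m,n)$. Lemma 1 and (1) imply that

$$mI_N(s')=(1+O(\delta)+o(1))R\tag{8}$$

whenever $N/D(m)=1+O(\delta)+o(1)$ and $s'/s=1+O(\delta)$. They also imply that $m^{1-o(1)}\le R\le Cm\log(2n)/D(m)$.

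(i) Take $t=m\log(2n)$. Then $D(t)\sim D(m)$ and $R=o(t)$. Let $\mathscr N$ be the net in Lemma 2 with $\epsilon=1/(mn)$. By Assumption 4, $\log|\mathscr N|=m^{o(1)}=o(R)$.

Replacing $g$ by its nearest net point changes $s\sum_jg(X_j)^2$ by at most $2sm\epsilon\le C$. Therefore, with $N=\lfloor(1+\delta)D(t)\rfloor$,
$$\mathrm E\,e^{-sZ_t}\le C\sum_{g\in\mathscr N}\big(\mathrm E\,e^{-sg(X)^2}\big)^m\le C|\mathscr N|\,e^{-mI_N(s/(1+\delta)^2)}.$$
Proposition 1 gives $\overline{\mathscr P}\le k^2(e^{-ct}+\mathrm E\,e^{-sZ_t})$. Apply (8) and let $\delta\to0$.

(ii) On a cone, use Proposition 2 with $t=m$ and $p=q\circ\ell$, where $q(0)=1$ and $\deg q\le N=\lfloor(1-\delta)D(m)\rfloor$. Taking expectations and optimizing over $q$ gives
$$-\log\overline{\mathscr P}\le m^{1-\delta/2}+mI_N((1+\delta)s).$$
Apply (8) and let $\delta\to0$. The case $z_m\to\infty$ is contained in Theorem 3(i), which is proved independently below.

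(iii) Use the function $\ell$ of the cone $\mathscr C$. Its apex is in $\mathscr X$, so $\|q\circ\ell\|_{\mathscr X}\ge1$. The uniform density on $\mathscr X$ is at most $b$ times that on $\mathscr C$. Hence
$$\mathrm E\big(1-e^{-s'q(\ell(X))^2}\big)\le b\,\mathrm E\big(1-e^{-s'q(U)^2}\big),\qquad s'=(1+\delta)s.$$
The infimum of the right side over $q$ tends to zero, since $z_m\to0$. The argument for (ii) thus gives $-\log\overline{\mathscr P}\le m^{1-\delta/2}+(b+o(1))mI_N(s')$, and (8) completes the proof. ∎

### A.7 Proof of Theorem 2

Take $t=mn$, so that $D(t)=m^{o(1)}$ and $t^{1-\delta/2}\ll R^\circ\ll t$. Let $\mu=m^{-o(1)}$ be the lower bound for $\mathrm E\,g(X)^2$ in Lemma 2.

Since $0\le g^2\le1$, the Chernoff bound gives
$$\mathbb P\Big(\sum_jg(X_j)^2\le(1-\delta)m\mu\Big)\le e^{-\delta^2m\mu/2}.$$
A union bound over the net with $\epsilon=1/(mn)$ shows that $Z_t\ge(1-\delta)m\mu-2$ with probability tending to one. Since $sm\mu=(1+O(\delta)+o(1))R^\circ$ and $\delta$ is arbitrary, Proposition 1 gives the first claim.

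On a cone, let $p=q\circ\ell$, where $q$ attains (3) for $a=d$ and $N=\lfloor(1-\delta)D(t)\rfloor$. Applying (3) along rays from a maximizer of $|p|$ gives $\mathrm E\,p(X)^2\ge\|p\|_{\mathscr X}^2\binom{N+d}{d}^{-2}$. Thus $\|p\|_{\mathscr X}=1$. Chebyshev's inequality now gives $\sum_jp(X_j)^2\sim m\binom{N+d}{d}^{-2}$ in probability, and Proposition 2 gives the second claim. ∎

### A.8 Proof of Theorem 3

Put $N=\lfloor(1-\delta)D(m)\rfloor$, $s'=\max\{2s,1\}$ and $J=\lceil2(s')^{1/(2N)}\rceil$. Then $\log J\le Cz_m+\log3$. If $z_m\to\infty$, then $\log J=(2+O(\delta)+o(1))z_m$.

Suppose that a polynomial $p$ of degree at most $N$ has $\|p\|_{\mathscr X}\ge1$, and that $\max_j|p(X_j)|\le(2/J)^N$ with probability at least $J^{-m}$. On that event $(1+\delta)s\sum_jp(X_j)^2\le m$. Proposition 2 with $t=m$ then gives

$$-\log\overline{\mathscr P}\le m(\log J+1)+m^{1-\delta/2}.\tag{9}$$

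(i) Let $\phi$ be an affine function with $\phi(\mathscr X)=[0,1]$, and split $[0,1]$ into $J$ equal intervals. One of them, with center $u_0$, contains $\phi(X_1)$ with probability at least $1/J$. The polynomial $p=(2(\phi-u_0))^N$ meets the conditions for (9). This proves the claim for $z_m\to\infty$, and it proves the bound $Cmz_m$ whenever $z_m$ exceeds a positive constant.

For small $z_m$, take $\delta=1/2$. Let $q$ be the polynomial in (4) for the parameter $s'$, with $a=d/2$ and $N_1=N_2=\lfloor D(m)/8\rfloor$. The right side of (4) is at most $Cz_m^d$. For $x_0\in\mathscr X$, put
$$p_{x_0}(x)=q\big(|x-x_0|^2/\operatorname{diam}(\mathscr X)^2\big).$$
This polynomial has degree at most $D(m)/2$, and $p_{x_0}(x_0)=1$.

If $x_0$ is uniform, then for each $x\in\mathscr X$ the argument of $q$ has density at most $Cu^{d/2-1}$. By Fubini's theorem, some $x_0$ satisfies $\int(1-e^{-s'p_{x_0}^2})\,dQ\le Cz_m^d$. When this is at most $1/2$, Proposition 2 gives $-\log\overline{\mathscr P}\le m^{3/4}+2Cmz_m^d$. The term $m^{3/4}$ is negligible.

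(ii) A Latin hypercube sample is an i.i.d. uniform sample conditioned on an event of probability $(m!/m^m)^d\ge e^{-dm}$. Its expected IPFS is therefore at most $e^{dm}$ times the i.i.d. value. Since $m=o(R)$, Theorem 1(i) gives $-\log\overline{\mathscr P}\ge(1-o(1))R$ for the SK rule.

For the converse, $z_m=o(\log m)$ ensures that $J\le m$ eventually. Group the $m$ strata of each coordinate into $J$ consecutive blocks of at most $\lceil m/J\rceil$ strata, in the same way for every coordinate. Consider the event that each point has its first two coordinates in the same block. Its probability is the reciprocal of a multinomial coefficient, and so it is at least $J^{-m}$.

On this event $|X_{j,1}-X_{j,2}|\le2/J$ for all $j$. Thus (9) holds with $p(x)=(x_1-x_2)^N$. Letting $\delta\to0$ completes the proof. ∎

## REFERENCES

Ankenman, B., B. L. Nelson, and J. Staum. 2010. "Stochastic Kriging for Simulation Metamodeling". *Operations Research* 58(2):371–382.

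Audibert, J.-Y., and A. B. Tsybakov. 2007. "Fast Learning Rates for Plug-in Classifiers". *The Annals of Statistics* 35(2):608–633.

Borwein, P., and T. Erdélyi. 1995. *Polynomials and Polynomial Inequalities*. New York: Springer.

Brudnyi, Yu. A., and M. I. Ganzburg. 1973. "On an Extremal Problem for Polynomials in n Variables". *Mathematics of the USSR-Izvestiya* 7(2):345–356.

Cohen, A., M. A. Davenport, and D. Leviatan. 2013. "On the Stability and Accuracy of Least Squares Approximations". *Foundations of Computational Mathematics* 13(5):819–834.

Donsker, M. D., and S. R. S. Varadhan. 1975. "Asymptotics for the Wiener Sausage". *Communications on Pure and Applied Mathematics* 28(4):525–565.

Gao, S., C. Li, and J. Du. 2019. "Rate Analysis for Offline Simulation Online Application". In *Proceedings of the 2019 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

Glynn, P., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proceedings of the 2004 Winter Simulation Conference*, 577–585. Piscataway, New Jersey: IEEE.

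Janz, D., A. Akhavan, and A. B. Tsybakov. 2026. "Maximum Effective Dimension and Information Gain". arXiv:2608.24450.

Levin, E., and D. S. Lubinsky. 2015. "$L_p$ Christoffel Functions, $L_p$ Universality, and Paley–Wiener Spaces". *Journal d'Analyse Mathématique* 125:243–283.

Li, C., S. Gao, and J. Du. 2023. "Convergence Analysis of Stochastic Kriging-Assisted Simulation with Random Covariates". *INFORMS Journal on Computing* 35(2). arXiv:2211.13685.

Louani, D. 1999. "Some Large Deviations Limit Theorems in Conditional Nonparametric Statistics". *Statistics* 33(2):171–196.

McKay, M. D., R. J. Beckman, and W. J. Conover. 1979. "A Comparison of Three Methods for Selecting Values of Input Variables in the Analysis of Output from a Computer Code". *Technometrics* 21(2):239–245.

Nazarov, F., M. Sodin, and A. Volberg. 2003. "Local Dimension-Free Estimates for Volumes of Sublevel Sets of Analytic Functions". *Israel Journal of Mathematics* 133:269–283.

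Shen, H., L. J. Hong, and X. Zhang. 2021. "Ranking and Selection with Covariates for Personalized Decision Making". *INFORMS Journal on Computing* 33(4):1500–1519.

Szegő, G. 1975. *Orthogonal Polynomials*. 4th ed. Providence, Rhode Island: American Mathematical Society.

Zhu, Y., and Y. Lu. 2026. "High-Dimensional Interpolators Can Be Fragile: Heavy Tails and High-Dimensional Large Deviations". arXiv:2607.09547.
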